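# Euler Facets of the Planar Subgraph Polytope: Thresholds and Complexity

Claude

*Autonomous unpublished manuscript*

A planar graph on $n$ nodes has at most $3n-6$ edges. Jünger and Mutzel proved that this Euler inequality defines a facet of the planar subgraph polytope of $K_n$ for $n\ge5$, and of $K_n$ minus one edge for $n\ge6$. We ask for which other graphs it does so.

For every $n\ge5$, minimum degree greater than $3n/4$ is sufficient. This is best possible for every $n$, because the inequality is never facet-defining for a 4-colourable graph. For large $n$ and minimum degree greater than $5n/7$, it is facet-defining if and only if the graph contains $K_5$. For fixed $\varepsilon>0$, large $n$ and minimum degree at least $(2/3+\varepsilon)n$, the spanning triangulations generate the same real vector space as the triangles, so the dimension of the face is given by a rank. Neither $5/7$ nor $2/3$ can be lowered.

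Without a degree condition the question is NP-complete. For the random graph $G(n,p)$, the threshold has order $n^{-1/3}$.

**Key words:** Planar subgraph polytope, facets, Euler inequality, spanning triangulation, minimum degree, random graph

## 1. Introduction

The planar subgraph polytope $\mathcal{PLS}(G)$ of a graph $G=(V,E)$ is the convex hull of the incidence vectors of its planar edge sets. Jünger and Mutzel [JM96] made it the basis of a branch and cut algorithm for the maximum planar subgraph problem. One of the first constraints used by that algorithm is the **Euler inequality**
$$x(E)\le 3n-6,\qquad n=|V|.$$
They showed that it is facet-defining for $K_n$ if $n\ge5$, and for $K_n$ minus an edge if $n\ge6$. They also observed that the property is lost when any two edges are removed from $K_6$. This leaves open whether the inequality defines a facet only for nearly complete graphs, and what prevents it from doing so in other cases.

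Later work on the polytope went in different directions. Hicks [H08] found facets which extend the Kuratowski inequalities. Chimani and Wiedera [CW18] strengthened the relaxation by Euler inequalities for subgraphs of larger girth and by cycle variables. We know of no earlier extension of the two facet results above.

The Euler inequality is attained exactly by the spanning triangulations of $G$, whose existence is well studied. Kühn, Osthus and Taraz [KOT05] proved that minimum degree $(2/3+\varepsilon)n$ forces one in a large graph, and Kühn and Osthus [KO05] improved this to $2n/3$. In random graphs the threshold has order $n^{-1/3}$, by results of Bollobás and Frieze [BF91] and Riordan [R00]; see also [VZ26]. For a facet we need $|E|$ linearly independent spanning triangulations instead of one. An analogous strengthening of Hamiltonicity asks when the Hamilton cycles generate the cycle space [H14].

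The facet property turns out to have its own degree threshold, $3n/4$. In section 2 we show that 4-colourability is an obstruction, and we collect some operations on triangulations. In section 3.1 we prove that the threshold is exact for all $n\ge5$. In section 3.2 we determine the dimension of the face for all large graphs of minimum degree at least $(2/3+\varepsilon)n$, which strengthens the theorem of [KOT05]. In section 3.3 we deduce that, in large graphs of minimum degree above $5n/7$, the presence of a single $K_5$ decides the question. Section 4 contains the results on NP-completeness and on random graphs.

## 2. The Euler Face

Graphs are simple, and $G=(V,E)$ has $n\ge5$ nodes and at least one edge. We write $N(v)$ for the set of neighbours of $v$, $\delta(G)$ for the minimum degree, and $c(F):=\sum_{e\in F}c_e$. The **join** $G_1\vee G_2$ consists of disjoint copies of $G_1$ and $G_2$ and all edges between them. Throughout,
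$$\beta:=n-\delta(G).$$
Thus a node has at most $\beta-1$ non-neighbours other than itself, and any $j$ nodes have at least $n-j\beta$ common neighbours.

A **triangulation** is a maximal planar graph on at least four nodes. Its **faces** are the triangles which bound the regions of its embedding. For example, $K_2\vee P$ is a triangulation if $P$ is a path with at least one edge. So is the **bipyramid** over a cycle, the join of the cycle with two nonadjacent nodes.

### 2.1 Triangles and triangulations

The polytope $\mathcal{PLS}(G)$ has dimension $|E|$. Its **Euler face**
$$\mathcal F(G):=\{x\in\mathcal{PLS}(G)\mid x(E)=3n-6\}$$
is the convex hull of the incidence vectors $\chi^T$ of the spanning triangulations $T$ of $G$. We call $c\in\mathbf R^E$ **level** if $c(T)$ has the same value for all of them. The Euler inequality is facet-defining if and only if a spanning triangulation exists and every level vector is constant.

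By zero lifting [JM96, Lemma 5], a facet-defining Euler inequality of an induced subgraph is also facet-defining for $\mathcal{PLS}(G)$. Our results therefore apply to induced subgraphs as well.

Let $r(G)$ be the rank over $\mathbf R$ of the edge-triangle incidence matrix of $G$. We call $c\in\mathbf R^E$ **balanced** if $c(t)=0$ for every triangle $t$. So $r(G)=|E|$ if and only if $0$ is the only balanced vector.

**Lemma 1** *We have $\dim\mathcal F(G)\le r(G)-1$. If $V$ can be partitioned into two sets which induce triangle-free graphs, in particular if $G$ is 4-colourable, then $r(G)<|E|$ and the Euler inequality is not facet-defining.*

**Proof.** Each $\chi^T$ is half the sum of the incidence vectors of the faces of $T$. Hence the linear span of $\mathcal F(G)$ has dimension at most $r(G)$. This dimension equals $\dim\mathcal F(G)+1$, since the hyperplane $x(E)=3n-6$ misses the origin.

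Given the partition, put $c_e=2$ on the edges inside the two sets and $c_e=-1$ on the edges between them. Every triangle has one edge of the first kind and two of the second. Thus $c$ is balanced and nonzero. □

The 4-colourable case reflects Tait's classical correspondence between node and edge colourings of a triangulation. If $V_1,\dots,V_4$ are the colour classes, every edge lies in exactly two of the three cuts $B_2,B_3,B_4$ determined by the sets $V_1\cup V_i$. So the Euler inequality is half the sum of the three bipartite Euler inequalities $x(B_i)\le2n-4$.

This explains the observation on $K_6$. Removing two disjoint edges leaves a 4-colourable graph. Removing two adjacent edges leaves a node of degree three, whose edges belong to every spanning triangulation.

**Lemma 2** *A balanced vector takes equal values on opposite edges of every $K_4$, and it vanishes on every $K_5$.*

**Proof.** On a clique $\{a,b,u,v\}$ we have
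$$0=c(abu)+c(abv)-c(auv)-c(buv)=2c_{ab}-2c_{uv}.$$
Two adjacent edges of $K_5$ are disjoint from a common third edge. Hence $c$ is constant on a $K_5$, and the constant must be zero. □

### 2.2 Operations on triangulations

To **stack** a new node on a face means to join it to the three nodes of that face. More generally, two triangulations whose intersection is a face of both can be **glued**. Their union is a triangulation in which all the other faces survive.

**Lemma 3 (Switching)** *Let $c$ be level.*

*(a) If a spanning triangulation has faces $abu$ and $abv$ and does not contain the edge $uv\in E$, then $c_{ab}=c_{uv}$.*

*(b) If $t$ is a face of a spanning triangulation of $G-\{a,a'\}$, and $t$ forms a $K_5$ with $a$ and $a'$, then $c$ is constant on the six edges between $t$ and $\{a,a'\}$.*

**Proof.** For (a), replace $ab$ by $uv$. For (b), stack one of $a,a'$ on $t$ and the other on one of the three new faces. Each of the six resulting triangulations omits a different one of the six edges, and they agree elsewhere. □

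The next lemma completes a partial triangulation by a list colouring argument.

**Lemma 4 (Completion)** *Let $T$ be a triangulation in $G$, let $\mathcal L$ be a set of its faces, and let $Y$ be a set of nodes outside $T$. Suppose that each $y\in Y$ is adjacent to all nodes of at least $k_y+1$ faces in $\mathcal L$, where $k_y$ is the number of its non-neighbours in $Y\setminus\{y\}$. Then all nodes of $Y$ can be added to $T$ by stacking, in such a way that every face outside $\mathcal L$ survives.*

**Proof.** Assign to each $y$ in turn one of its $k_y+1$ faces which has not been assigned to a non-neighbour of $y$. The nodes assigned to a face form a clique together with that face. They can therefore be stacked inside it one after another. □

## 3. Dense graphs

### 3.1 Minimum degree above $3n/4$

We use two theorems on a graph with $m\ge3$ nodes. By Dirac [D52], minimum degree at least $m/2$ gives a Hamilton cycle. By Fan and Kierstead [FK96], minimum degree at least $(2m-1)/3$ gives the square of a Hamilton path, that is, an ordering of the nodes in which any three consecutive nodes form a triangle. Neither theorem requires $m$ to be large.

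**Theorem 1** *Let $n\ge5$. If $\delta(G)>3n/4$, then the Euler inequality defines a facet of $\mathcal{PLS}(G)$. For every $n\ge5$ there is a graph of minimum degree $\lfloor3n/4\rfloor$ for which it does not.*

**Proof.** The second statement follows from Lemma 1, applied to the complete 4-partite graph with classes as equal as possible.

The hypothesis of the first statement says that $n\ge4\beta+1$. In particular, any four nodes have a common neighbour. Complete graphs are covered by [JM96, Theorem 3], so let $\beta\ge2$.

Let $c$ be level and let $baa'$ be a triangle. We shall construct spanning triangulations which show that
$$c_{ba}=c_{ba'}.\tag{3.1}$$
This suffices. Any two nodes of $N(b)$ have a common neighbour in $N(b)$, so (3.1) makes $c$ constant on the edges at each node $b$, and $G$ is connected.

Let $Y:=V\setminus(N(b)\cup\{b\})$. We distinguish two cases.

*Case 1: Some $w\in N(b)$ is adjacent to all nodes of $Y\cup\{a,a'\}$.*

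Put $S:=N(b)\cap N(w)$ and $Z:=V\setminus(S\cup\{b,w\})$. Then $a,a'\in S$ and $|S|\ge2\beta+1$. Each node of $Z$ is adjacent to exactly one of $b$ and $w$.

The graph induced by $S\setminus\{a\}$ has $m\ge2\beta$ nodes and minimum degree at least $m-\beta\ge m/2$. So it has a Hamilton cycle $C$. The non-neighbours of $a$ meet at most $2\beta-2$ edges of $C$. Hence $C$ has two edges $ss'$ and $e$ whose endnodes are all adjacent to $a$.

Take the bipyramid over $C$ with apices $b$ and $w$, and let $\mathcal L$ consist of its faces containing neither $ss'$ nor $e$. A node $z\in Z$ with $k$ non-neighbours in $Z\setminus\{z\}$ has at most $\beta-2-k$ non-neighbours on $C$. It is therefore adjacent to all nodes of at least
$$2\beta-2(\beta-2-k)-2\ge k+1$$
faces in $\mathcal L$. Lemma 4 gives a spanning triangulation of $G-a$ which does not contain $bw$ and in which the four faces at $ss'$ and $e$ survive.

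If we stack $a$ on $wss'$, Lemma 3(a) gives $c_{ss'}=c_{ba}$. If we stack $a$ on a face at $e$ instead, it gives $c_{ss'}=c_{bw}$. Thus $c_{ba}=c_{bw}$. The same argument applies to $a'$, and (3.1) follows.

*Case 2: There is no such node $w$.*

Extend $baa'$ to a clique $\{b,a,a',u,v\}$, and put $R:=N(b)\setminus\{a,a',u,v\}$. Then
$$m:=|R|\ge n-\beta-4\ge3(\beta-1).$$
Every node of $R$ has a non-neighbour in $Y\cup\{a,a'\}$. Hence the graph induced by $R$ has minimum degree at least $m-(\beta-1)\ge2m/3$, and it contains the square of a Hamilton path $r_1,\dots,r_m$. This square is a triangulated polygon. Joining $b$ to its boundary cycle $C$, which has length $m$, we obtain a triangulation.

There are at most $2(\beta-1)$ non-edges between $\{u,v\}$ and $R$, and each meets two edges of $C$. Since $4(\beta-1)<2m$, some edge $rr'$ of $C$ meets at most one of them. By symmetry we may assume that $ur,ur',vr'\in E$. Stack $u$ on $brr'$ and then $v$ on $bur'$. Now $buv$ is a face.

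Let $\mathcal L$ consist of the $\beta-1$ disjoint faces $r_{3i-2}r_{3i-1}r_{3i}$, $1\le i\le\beta-1$. A node $y\in Y$ is not adjacent to $b$. If it has $k$ non-neighbours in $Y\setminus\{y\}$, it has at most $\beta-2-k$ in $R$, so it is adjacent to all nodes of at least $k+1$ faces in $\mathcal L$. Lemma 4 gives a spanning triangulation of $G-\{a,a'\}$ with face $buv$. Lemma 3(b) now yields (3.1). □

### 3.2 The dimension of the Euler face

Below $3n/4$ the answer depends on the graph. We show that the bound of Lemma 1 is exact almost down to the degree at which spanning triangulations may cease to exist.

The **tower** with $2k$ layers has nodes $a_i,b_i,d_i$ for $1\le i\le2k$. Two nodes are adjacent if their letters differ and their indices differ by at most one. The tower is a triangulation obtained by gluing octahedra. It has $2k$ disjoint faces, namely $a_ib_id_{i+1}$ and $d_ia_{i+1}b_{i+1}$ for odd $i$.

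The tower is 3-colourable, with maximum degree at most 6 and bandwidth at most 5. So the bandwidth theorem of Böttcher, Schacht and Taraz [BST09] has the following special case. For each $\gamma>0$, every sufficiently large graph with $m$ nodes and minimum degree at least $(2/3+\gamma)m$ contains the tower with $2\lfloor m/6\rfloor$ layers.

**Lemma 5** *Let $\varepsilon>0$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $\delta(G)\ge(2/3+\varepsilon)n$. If $X\subseteq V$ and $|X|\le3$, then any one triangle, or any two disjoint triangles, of $G-X$ are faces of a spanning triangulation of $G-X$.*

**Proof.** We first show that two disjoint triangles $abd$ and $uvw$ with at least seven edges between them are faces of a triangulation on their six nodes. If the missing edges form a matching, the six nodes contain an octahedron with these opposite faces. Otherwise we may assume that the missing edges are $wb$ and $wd$. Start with the $K_4$ on $a,b,d,u$, stack $v$ on $adu$, and stack $w$ on $auv$.

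Now delete $X$ and the nodes of the prescribed triangles from $G$. Since $\beta\le(1/3-\varepsilon)n$ and $n$ is large, the remaining graph contains a tower with at least $\beta+2$ disjoint faces.

The nodes of a prescribed triangle lie in at most $3(\beta-1)$ non-edges. So among any $\beta$ of the disjoint faces there is one which is joined to the triangle by at least seven edges. Glue the corresponding six-node triangulation to the tower along this face. Do the same for the second triangle, if there is one, using another face.

At least $\beta$ of the disjoint faces remain; they form $\mathcal L$. Let $Y$ be the set of nodes of $G-X$ not yet used. Each $y\in Y$ is adjacent to all nodes of at least $\beta-(\beta-1-k_y)=k_y+1$ faces in $\mathcal L$, and Lemma 4 applies. □

**Theorem 2 (Rank formula)** *For every $\varepsilon>0$ there is an $n_0$ with the following property. If $n\ge n_0$ and $\delta(G)\ge(2/3+\varepsilon)n$, then the spanning triangulations and the triangles of $G$ generate the same subspace of $\mathbf R^E$. Consequently
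$$\dim\mathcal F(G)=r(G)-1,$$
and the Euler inequality is facet-defining if and only if $r(G)=|E|$.*

**Proof.** One inclusion was shown in Lemma 1. For the other, suppose that $c(T)=0$ for all spanning triangulations $T$. We must show that $c$ is balanced. Note that any three nodes have at least $3\varepsilon n$ common neighbours.

For a node $v$ and a triangle $t$ in $N(v)$, let $c(v,t)$ be the sum of $c$ over the three edges from $v$ to $t$. We claim that
$$c(v,t)\text{ has a value }s(v)\text{ which does not depend on }t.\tag{3.2}$$
Two disjoint triangles $t,t'$ in $N(v)$ are faces of a spanning triangulation of $G-v$, by Lemma 5. Stacking $v$ on either of them gives $c(v,t)=c(v,t')$. If $t$ and $t'$ meet, we compare both with a third triangle in $N(v)$ which is disjoint from them.

Next we claim that
$$c_{ab}=c_{uv}\quad\text{for every clique }\{a,b,u,v\}.\tag{3.3}$$
The graph $\Lambda$ induced by $N(u)\cap N(v)$ has minimum degree at least $3\varepsilon n$. For two edges $wz,wz'$ of $\Lambda$, (3.2) gives $c(w,uvz)=c(w,uvz')$, and hence $c_{wz}=c_{wz'}$. So $c$ is constant on the component of $\Lambda$ which contains $ab$.

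A graph of minimum degree $d$ without 4-cycles has more than $d(d-1)$ nodes. As $n$ is large, the component therefore contains a 4-cycle $z_1z_2z_3z_4$. This cycle forms an octahedron with $u$ and $v$. By Lemma 5, its face $uz_3z_4$ is also a face of a spanning triangulation of $G-\{v,z_1,z_2\}$. Gluing the two gives a spanning triangulation of $G$ with faces $uz_1z_2$ and $vz_1z_2$ and without the edge $uv$. Lemma 3(a) yields $c_{uv}=c_{z_1z_2}=c_{ab}$, which is (3.3).

Every triangle $abu$ extends to a clique $\{a,b,u,v\}$. By (3.3) and (3.2),
$$c(abu)=c_{ab}+c_{au}+c_{av}=s(a).$$
By symmetry, $c(abu)=s(b)$ as well. Every edge lies in a triangle and $G$ is connected, so all triangles have the same weight $s$. A spanning triangulation $T$ exists by Lemma 5, and it has $2n-4$ faces. Thus $0=c(T)=(n-2)s$, and $c$ is balanced. □

**Corollary 1** *For fixed $\varepsilon>0$, the dimension of the Euler face can be computed in polynomial time for graphs with $\delta(G)\ge(2/3+\varepsilon)n$.*

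The constant $2/3$ in Theorem 2 cannot be lowered. The usual extremal graph for spanning triangulations (cf. [KOT05]) shows this. Join a stable set of size $k\ge4$ to two disjoint cliques of size $k$. The minimum degree is $2n/3-1$. Every edge lies in a $K_5$, so $r(G)=|E|$ by Lemma 2. However, deleting a stable set from a triangulation leaves a connected graph, because the neighbours of each node lie on a cycle. Hence $\mathcal F(G)$ is empty.

### 3.3 Minimum degree above $5n/7$

In part of the range of Theorem 2, the rank condition has a simple combinatorial meaning. We use the following theorem of Goddard and Lyle [GL11] and Nikiforov [N10]. If $G$ contains no $K_5$ and $\delta(G)>5n/7$, then $V$ can be partitioned into two stable sets and a set inducing a triangle-free graph.

**Theorem 3** *Let $n$ be sufficiently large and $\delta(G)>5n/7$. Then the Euler inequality defines a facet of $\mathcal{PLS}(G)$ if and only if $G$ contains $K_5$ as a subgraph.*

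**Proof.** If there is no $K_5$, unite the two stable sets of the above partition and apply Lemma 1.

Suppose that $G$ contains a $K_5$, and let $c$ be balanced. By Theorem 2 it suffices to show that $c=0$. Call a triangle **null** if $c$ vanishes on each of its edges. By Lemma 2, the triangles of a $K_5$ are null, and the four triangles of a $K_4$ are either all null or all non-null.

Assume that $c\ne0$. Any three nodes have a common neighbour. Thus every edge lies in a triangle, and $G$ and all its neighbourhoods are connected. It follows that any two triangles are linked by a sequence of triangles in which consecutive members share an edge. Since both kinds of triangle occur, there are a null triangle $abz$ and a non-null triangle $abu$. Let $v$ be a common neighbour of $a,b,u$. Then $abv$ is non-null.

A common neighbour $w$ of $a$ and $b$ is adjacent to at most one of $u,v,z$. Indeed, if it were adjacent to $u$ and $v$, then $abu$ would lie in a $K_5$. If it were adjacent to $z$ and to one of $u,v$, then $abw$ would be both null and non-null.

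Give $a$ and $b$ weight two, and give $u,v,z$ weight one. We have shown that the neighbours of any node have total weight at most five. Summing over all nodes, we get
$$7\delta(G)\le2\deg(a)+2\deg(b)+\deg(u)+\deg(v)+\deg(z)\le5n,$$
a contradiction. □

The degree bound is exact for infinitely many $n$. For $k\ge2$ let
$$G=I_1\vee I_2\vee(K_{k,k}\,\dot\cup\,K_{k+1}),$$
where $I_1,I_2$ are stable sets of size $2k$. Then $n=7k+1$, $\delta(G)=5k=\lfloor5n/7\rfloor$, and $G$ contains a $K_5$. Let $A_1,A_2$ be the classes of $K_{k,k}$. Put $c_e=(-1)^{i+j}$ on the edges between $I_i$ and $A_j$, and $c_e=0$ elsewhere. This vector is balanced, so the Euler inequality is not facet-defining.

At a slightly smaller degree, a $K_5$ is not necessary either. Join a node $o$ to the graph on $\mathbf Z_7$ in which nodes differing by $\pm1$ or $\pm2$ are adjacent. This graph has no $K_5$. For a balanced $c$, Lemma 2 gives $c_{o,i}=c_{i+1,i+2}=c_{o,i+3}$, so $c$ is constant on the edges at $o$. Every other edge is opposite to one of these in a $K_4$, and hence $c=0$.

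Now replace $o$ by a stable set of size $3k$ and every other node by a stable set of size $k$. The new graph has no $K_5$ and is regular of degree $7n/10$. Each of its edges lies in a copy of the original graph, so $r(G)=|E|$. By Theorem 2, its Euler inequality is facet-defining for large $k$.

## 4. Sparse graphs and random graphs

### 4.1 The complexity of the general question

We use the standard device of adding two universal nodes in order to relate Hamilton cycles to planar subgraphs. For a cubic graph $K$, let $H$ be obtained by replacing each node by a triangle, with the three old edges attached to its three different nodes. Let $G_K:=K_2\vee H$, where $K_2$ has the nodes $a$ and $b$. If $G_K$ has $n$ nodes, it has $7n/2-6$ edges.

**Theorem 4** *The Euler inequality defines a facet of $\mathcal{PLS}(G_K)$ if and only if $K$ is Hamiltonian. Deciding whether the Euler inequality of a graph is facet-defining is NP-complete, even for graphs with fewer than $7n/2$ edges.*

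**Proof.** Suppose that the inequality is facet-defining. Then some spanning triangulation $T$ avoids $ab$, since otherwise the unit vector of $ab$ would be level. The cycle $C$ surrounding $a$ in $T$ lies in $H$.

An old edge lies in no triangle of $H$. So if it belongs to $T$, its two faces contain $a$ and $b$, and it lies on $C$. Since $T-\{a,b\}$ is connected, every triangle of $H$ is left by an old edge of $T$, and hence by an edge of $C$. As $C$ is a cycle, it uses exactly two of the three old edges at each triangle. These edges form a Hamilton cycle of $K$.

Conversely, a Hamilton cycle of $K$ gives a Hamilton cycle $C$ of $H$ on which the nodes of each triangle are consecutive. The bipyramid over $C$ is a spanning triangulation. Let $c$ be level and put $\alpha:=c_{ab}$. By Lemma 3(a), $c_e=\alpha$ for all $e\in C$.

Suppose that $C$ traverses a triangle in the order $u,v,w$. Then $K_2\vee(C-\{u,v\})$ is a spanning triangulation of $G_K-\{u,v\}$ with face $abw$. By Lemma 3(b), all edges between $\{a,b,w\}$ and $\{u,v\}$ have the value $c_{vw}=\alpha$. The same holds with $u$ and $w$ exchanged.

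Only the old edges outside $C$ remain. Such an edge $e$ is a chord of $C$, so it lies on a Hamilton path $P$ of $H$ whose other edges belong to $C$. Comparing $K_2\vee P$ with the bipyramid gives $c_e=\alpha$. Thus $c$ is constant.

Hamiltonicity of cubic graphs is NP-complete [GJT76]. Our problem is in NP, since $|E|$ spanning triangulations with linearly independent incidence vectors form a certificate. □

### 4.2 Random graphs

The facet property is not monotone under the addition of edges. We derive it from two monotone properties, which must hold for all choices of four prescribed nodes, called **roots**.

Let $Q$ be a 4-cycle on the roots. A **filling** of $Q$ is an edge set which, together with $Q$, forms a triangulated disc on all $n$ nodes with boundary $Q$, and in which no edge joins two roots. The proof of the next lemma uses the fragmentation method of Kahn, Narayanan and Park [KNP21], in the planted form of Mossel, Niles-Weed, Sun and Zadik [MNSZ22]. Nested cycles are used for the unrooted problem in [VZ26]. Here we take the inner cycles longer than $Q$, which keeps the subgraphs at the roots sparse enough.

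**Lemma 6** *There is a constant $C_0\ge1$ such that, for any fixed $Q$, the graph $G(n,C_0n^{-1/3})$ contains a filling of $Q$ with probability $1-O(n^{-1/3})$.*

**Proof.** Let $n$ be large, $N:=n-4$ and $m:=\lfloor(N-1)/8\rfloor$.

*The disc.* Draw $Q$ and cycles $D_1,\dots,D_m$ of length eight on concentric circles, from the outside inwards. Place the roots at the multiples of $90^\circ$ and the nodes of each $D_i$ at the multiples of $45^\circ$. Join each root to the three nodes of $D_1$ within $45^\circ$ of it. For $i<m$, join each node of $D_i$ to the node of $D_{i+1}$ at the same angle and to the next one. Join one further node to all nodes of $D_m$, and stack the at most seven remaining nodes inside $D_m$. The resulting disc $D$ has maximum degree at most 15.

Let $J$ be a connected subgraph of $D$ which contains $Q$ and has $j\ge1$ further nodes. Then
$$|E(J)\setminus Q|\le3j+1,\qquad\text{and}\qquad|E(J)\setminus Q|\le3j-1\ \text{ if }j<m.\tag{4.1}$$
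The first bound follows from Euler's formula, since the outer region has length four. If $j<m$, then $J$ does not reach $D_m$. The region of $J$ containing the centre is bounded by a walk which winds once around the centre and which is different from $Q$. Edges of $Q$ change the angle by $90^\circ$, and the other edges of $J$ change it by at most $45^\circ$. So this walk has length at least five, and Euler's formula gives the second bound.

*Counting subgraphs.* Let $\mathcal H$ be the family of fillings obtained from $E(D)\setminus Q$ by permuting the non-roots. Each has $h=3N+1$ edges. Let $S$ be uniformly distributed on $\mathcal H$, and put
$$L:=900\cdot45^2,\qquad q:=LN^{-1/3},\qquad \omega(I):=q^{-|I|}\Pr(I\subseteq S).$$

Let $I$ be a subset of a member of $\mathcal H$. Let $I_0$ be the union of its components which contain roots, and let $I_1,\dots,I_k$ be the other components. Write $j_i$ for the number of non-roots in $I_i$, and put $j:=\sum j_i$. There are at most $N^k15^j$ embeddings of $I$ into $D$ which fix the roots. Since $N(N-1)\cdots(N-j+1)\ge(N/3)^j$, we have
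$$\Pr(I\subseteq S)\le N^k(45/N)^j.$$

For $i\ge1$ we have $|I_i|\le3j_i-5$ by planarity, and $j_i\le2|I_i|$. So $I_i$ contributes a factor of at most $N^{-2/3}900^{-|I_i|}$ to the resulting bound on $\omega(I)$. If $I_0$ is nonempty, then $j_0\le|I_0|$, and by (4.1) it contributes at most $N^{-1/3}900^{-|I_0|}$. In the case $j_0\ge m$ we use here that $N^{2/3}\le2^{|I_0|}$.

In a graph of maximum degree at most 15, a given node lies in at most $15^{2\ell}$ connected subgraphs with $\ell$ edges, since each is traced by a walk of length $2\ell$. The same bound holds for the sets $I_0$, because identifying the roots gives a node of degree 12. As $\sum_{\ell\ge1}(2\cdot15^2/900)^\ell=1$, every subset $A$ of a member of $\mathcal H$ satisfies
$$\sum_{I\subseteq A}2^{|I|}\omega(I)\le\exp\big(N^{-1/3}+|A|N^{-2/3}\big).\tag{4.2}$$

*The first round.* Let $W$ be the edge set of a copy of $G(n,q)$ independent of $S$. Put $U:=S\cup W$, and choose $S'$ uniformly among the members of $\mathcal H$ contained in $U$. For an edge set $F$ let
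$$Z(F):=\frac{|\{S''\in\mathcal H\mid S''\subseteq F\}|}{|\mathcal H|\,q^h}.$$
Put $\eta:=\exp(-N^{1/3})$ and $s:=\lceil10N^{1/3}\rceil$. We have $\Pr(U=F)=Z(F)\Pr(W=F)$, and therefore $\Pr(Z(U)\le\eta)\le\eta$.

Given $S$, a member $S''$ lies in $U$ with probability $q^{h-|S\cap S''|}$. By (4.2),
$$\Pr\big(|S\cap S'|\ge s,\ Z(U)>\eta\big)\le\frac1\eta\max_{S_0\in\mathcal H}\sum_{I\subseteq S_0,\ |I|\ge s}\omega(I)\le\frac{2^{-s}\exp(4N^{1/3})}{\eta}\le\eta .$$

Call $S_0\in\mathcal H$ **good** for $W$ if it has a subset $A(S_0)$ of exactly $s$ edges such that $W\cup A(S_0)$ contains a filling. Since $S'\setminus W\subseteq S\cap S'$, the member $S$ is good with probability at least $1-2\eta$. By Markov's inequality, with probability at least $1-4\eta$ at least half of $\mathcal H$ is good for $W$.

*The second round.* Fix such a $W$ and the sets $A(S_0)$. Let $W'$ be the edge set of another independent copy of $G(n,q)$. Let $X$ be the number of good $S_0$ with $A(S_0)\subseteq W'$, divided by $|\mathcal H|q^s$. Then $\mathbf EX\ge1/2$. Only pairs with $A(S_0)\cap A(S_1)\ne\emptyset$ contribute to the variance. Grouping them by this intersection and using (4.2), we get
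$$\operatorname{Var}X\le\max_{S_0\text{ good}}\ \sum_{\emptyset\ne I\subseteq A(S_0)}\omega(I)\le\exp\big(N^{-1/3}+sN^{-2/3}\big)-1=O(n^{-1/3}).$$
By Chebyshev's inequality, $W\cup W'$ contains a filling with probability $1-O(n^{-1/3})$. This union is a random graph with edge probability at most $2q$, so we may take $C_0=3L$. □

Let $P_0$ and $P_6$ be disjoint pairs of roots. A **chain** between them consists of five disjoint edges $P_1,\dots,P_5$ on other nodes, together with all edges between $P_i$ and $P_{i+1}$ for $0\le i\le5$.

**Lemma 7** *For fixed $P_0$ and $P_6$, the graph $G(n,n^{-1/3})$ contains a chain between them with probability $1-O(n^{-1/3})$.*

**Proof.** Consider a subgraph of a chain with $j_i$ nodes in $P_i$, where $j:=j_1+\dots+j_5\ge1$. We claim that it has at most $3j-1$ edges. If $j_i\ge1$, at most $3j_i-1$ of its edges lie inside $P_i$ or join $P_i$ to one specified neighbouring pair.

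If $j_k=0$ for some $1\le k\le5$, specify for each $i\ne k$ the neighbouring pair on the side away from $P_k$. This counts all edges and proves the claim. Otherwise specify $P_{i-1}$ for each $i$. This counts at most $3j-5$ edges and omits at most four, those between $P_5$ and $P_6$.

For the number $X$ of chains, pairs of chains sharing $j$ non-roots and $\ell\ge1$ edges contribute $O(n^{-j+\ell/3})$ to $\operatorname{Var}X/(\mathbf EX)^2$. By the claim this is $O(n^{-1/3})$, and Chebyshev's inequality applies. □

**Theorem 5** *There are constants $0<C_1<C_2$ such that the probability that the Euler inequality defines a facet of $\mathcal{PLS}(G(n,p))$ tends to $0$ if $p\le C_1n^{-1/3}$, and tends to $1$ if $p\ge C_2n^{-1/3}$.*

**Proof.** For small $C_1$, with probability tending to one there is no spanning triangulation [BF91].

Let $C_2:=13C_0$. For $p\ge C_2n^{-1/3}$ we may assume that $G=G(n,p)$ contains 13 independent copies of $G(n,C_0n^{-1/3})$. For each choice of roots, the conclusions of Lemmas 6 and 7 then fail in $G$ with probability $O(n^{-13/3})$. There are $O(n^4)$ choices, so with probability tending to one both conclusions hold for all of them.

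Assume this, and let $c$ be level. For a clique $\{a,b,u,v\}$ of $G$, take the cycle $aubv$ together with a filling. Adding either $ab$ or $uv$ gives a spanning triangulation, so $c_{ab}=c_{uv}$.

Any two disjoint edges of $G$ are linked by a chain, in which consecutive pairs form such cliques. Hence spanning triangulations exist, and $c$ takes the same value on any two disjoint edges. Since $G$ contains a filling, any two edges are disjoint from a common third edge. Thus $c$ is constant. □

## 5. Final remarks

The Euler inequality is needed in a description of $\mathcal{PLS}(G)$ for many more node sets than the cliques. By Theorem 1 and zero lifting, every set $W$ of at least five nodes inducing minimum degree above $3|W|/4$ gives a facet. On a 4-colourable induced subgraph, in contrast, a violated Euler inequality can always be replaced by a violated bipartite one. This gives some theoretical support to the separation of bipartite Euler inequalities by large cuts in [CW18]. We have not tested the computational effect.

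Theorem 1 holds for all $n\ge5$, but Theorems 2 and 3 inherit a very large $n_0$ from the bandwidth theorem. We do not know whether Theorem 3 holds for all $n$, or whether $\delta(G)>2n/3$ is enough in Theorem 2. It also remains to treat the bipartite inequality $x(E)\le2n-4$ in the same way, and to find the smallest number of edges of a graph on $n$ nodes whose Euler inequality is facet-defining.
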